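# The Exact Minimax Constant of Distribution-Free Quantile Calibration in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Cai and Li (2023) calibrate a regression model by taking the empirical quantile of the residuals in a ball around the test point. For Lipschitz conditional quantiles and an arbitrary feature distribution on $[0,1]^d$, this attains the optimal rate $n^{-2/(d+2)}$. We determine how much room remains as $d\to\infty$. With the best radius, the worst-case risk of their estimator is asymptotic to
$$\frac{2d}{\pi e}\,\Delta_d^{2/d}\,L^2n^{-2/(d+2)},$$
where $L$ is the Lipschitz constant and $\Delta_d$ is the optimal sphere packing density. If $\log n\ll d^2$, no estimator has a smaller constant. If $\log n\gg d^2$, the constant can be halved, and no more. With Gaussian noise the optimal constant is a quarter of the above. If the features are also uniform, as in the original lower bound, it is $e/(2\pi d)$. Our main lower bound hides the direction of a whole cluster of quantiles behind a spike in the noise density. The improved upper bound comes from a new betting estimator.

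## 1 Introduction

Individual calibration asks for a correct quantile of the prediction error at every feature value. Liu, Cai and Li (2023) show that a simple window estimator achieves mean squared error $\tilde O(L^{2d/(d+2)}n^{-2/(d+2)})$ for this quantile, whatever the law of the features. They pair this with the classical lower bound for uniform features and Gaussian noise, which settles the exponent.

In high dimensions the exponent leaves much undecided. As they observe, multiplying $L$ by $k$ multiplies the required sample size by $k^d$. For the same reason, a factor of two in the risk is worth about $2^{d/2}$ in the sample size. To know whether their method wastes exponentially many samples, one needs the leading constant. We make three contributions.

First, we prove that the window estimator is asymptotically minimax, constant included, whenever $\log n=o(d^2)$ and its risk tends to zero (Theorems 1 and 2). The usual reduction to independent two-point problems on a packing gives only a quarter of this constant.

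Second, we show that this optimality ends at $\log n\asymp d^2$. For larger samples the minimax risk is exactly half that of the window estimator, and we construct an estimator that attains it (Theorem 3).

Third, we compute the constants for Gaussian noise (Theorem 4). With $K_d=\frac{2d}{\pi e}\Delta_d^{2/d}$, which is of order $d$, the results are as follows.

| Noise | Features | Sample size | Minimax risk divided by $L^2n^{-2/(d+2)}$ |
|---|---|---|---|
| Assumption 1 | arbitrary | $\log n\ll d^2$ | $(1+o(1))\,K_d$ |
| Assumption 1 | arbitrary | $\log n\gg d^2$ | $(1+o(1))\,K_d/2$ |
| Gaussian | arbitrary | any satisfying (1) below | $(1+o(1))\,K_d/4$ |
| Gaussian | uniform | any satisfying (1) below | $(1+o(1))\,e/(2\pi d)$ |

Appendix A reviews earlier work and credits the techniques we borrow.

## 2 Problem Setup

We observe i.i.d. pairs $(X_i,U_i)_{i=1}^n$ in $[0,1]^d\times\mathbb R$. In calibration, $U=Y-\hat f(X)$ is the residual of a model trained on separate data. Fix $\tau\in(0,1)$, and let $q(x)$ be the $\tau$-quantile of $U$ given $X=x$.

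**Assumption 1** (Liu, Cai and Li, 2023).

- (a) $q$ is $L$-Lipschitz for the Euclidean norm.
- (b) $|q|\le M$.
- (c) For every $x$, the law of $U$ given $X=x$ has a density that is at least $p$ on $[q(x)-r,\,q(x)+r]$.

Let $\mathcal P$ be the class of all such laws, with no condition on the law of $X$. The positive constants $L,M,p,r$ are fixed. We assume $pr<\min\{\tau,1-\tau\}$; the weak inequality is necessary for $\mathcal P$ to be nonempty. Put $p_0=p\min\{1,r/(8M)\}$.

**Definition 1 (Risk).** For an independent test point $X$, let $\mathrm{Risk}(\hat Q)=\mathbb E(\hat Q(X)-q(X))^2$. The minimax risk is $R_n(\mathcal P)=\inf_{\hat Q}\sup_{\mathcal P}\mathrm{Risk}(\hat Q)$, with randomized estimators allowed.

**Definition 2 (Window estimator).** $\hat Q_h(x)$ is the empirical $\tau$-quantile of $\{U_i:\|X_i-x\|\le h\}$. We clip it to $[-M,M]$ and set it to $0$ when the window is empty. Up to these conventions, this is Algorithm 1 of Liu, Cai and Li with the kernel that they analyze.

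**Definition 3 (Packing).** A set is $\rho$-separated if its points are at pairwise distance at least $\rho$. Let $m(\rho)$ be the largest size of such a subset of $[0,1]^d$. Let $V_d$ be the volume of the unit ball and $\Delta_d$ the optimal density of a packing of $\mathbb R^d$ by equal balls. Then $\kappa_d=2^d\Delta_d/V_d$ is the optimal number of points per unit volume in a $1$-separated set.

Since $V_d^{2/d}\sim2\pi e/d$, the relevant scales are
$$\rho_n=\kappa_d^{1/d}n^{-1/(d+2)},\qquad \psi_n=L^2\rho_n^2\sim K_dL^2n^{-2/(d+2)}.$$
The elementary bounds $2^{-d}\le\Delta_d\le1$ give $K_d\asymp d$. All limits are along sequences $n=n(d)$ with
$$d\to\infty,\qquad d\,n^{-2/(d+2)}\to0. \tag{1}$$
The second condition says exactly that $\psi_n\to0$.

Throughout, $\eta$ is a number with $1/\eta\in\{10,11,\dots\}$, and $C$ is an absolute constant. The positive constants $c_\eta,C_\eta$ may depend on $\eta,\tau,L,M,p,r$, but never on $d$, $n$ or $\rho$.

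### 2.1 A motivating example

The following informal example explains the factors $1/4$, $1/2$ and $1$.

**Example 1.** Take many feature values at mutual distance $\rho$, each observed too rarely to be informative by itself. Their quantiles lie in some interval of length $\epsilon=L\rho$. With Gaussian noise, pooling the data reveals the average quantile. The remaining error is the variance of the quantiles, which is at most $\epsilon^2/4$.

Now give the noise density a spike at $0$. Moving a little mass from one tail to the other may then leave the quantile near $0$. Sites with quantile near $0$ can therefore cancel the pooled signal of the other sites. The learner cannot tell whether the quantiles lie near $\{0,\epsilon\}$ or near $\{-\epsilon,0\}$.

If all spikes have the same mass, the cancellation uses half of the sites, and the error is $\epsilon^2/2$. If the sample is too small to reveal the masses of the spikes, a few sites with heavy spikes suffice, and the error is almost $\epsilon^2$.

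## 3 Main Results

### 3.1 The minimax constant

**Theorem 1.** *Under (1),*
$$\inf_{h>0}\ \sup_{\mathcal P}\ \mathrm{Risk}(\hat Q_h)\sim\psi_n .$$
*If also $(\log n)/d^2\to\alpha\in[0,\infty]$, then*
$$\max\{\tfrac12,\,e^{-2\alpha}\}-o(1)\ \le\ \frac{R_n(\mathcal P)}{\psi_n}\ \le\ \min\{1,\,\tfrac12+Ce^{-\alpha}\}+o(1).$$
*In particular, $R_n(\mathcal P)\sim\psi_n$ if $\alpha=0$, and $R_n(\mathcal P)\sim\psi_n/2$ if $\alpha=\infty$.*

A remark after the proof of Theorem 1 in Liu, Cai and Li treats the factor in front of the rate as close to one for large $d$. Our theorem shows that it is at least of order $d$ for every estimator. It also shows that evaluating the optimal factor to first order is equivalent to finding the exponential order of $\Delta_d$.

The theorem follows from the bounds below. The central one has two cases.

**Theorem 2 (Lower bound).** *Let $\ell\in\{1,2\}$, $d\ge C_\eta$ and $\rho\le c_\eta$. Then*
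$$n\rho^\ell\le(1+\eta)^{-3d}\,m(\rho)\quad\Longrightarrow\quad R_n(\mathcal P)\ge(1-5\eta)\frac{L^2\rho^2}{\ell}.$$

The cases correspond to two sample sizes per site. About $\rho^{-1}$ observations reveal the mass of a spike, whereas about $\rho^{-2}$ are needed to locate the quantile. The noise densities in the proof are bounded by $C_\eta$, so the result does not rely on unbounded densities.

The next two propositions identify the risk of the window estimator.

**Proposition 1.** *For all $n,d,h$ and all laws in $\mathcal P$,*
$$\sqrt{\mathrm{Risk}(\hat Q_h)}\le Lh+\frac1{p_0}\sqrt{\frac{2m(h)}{n+1}}.$$

**Proposition 2.** *Let $f$ be a fixed density with $\tau$-quantile $0$ and $f(0)>0$, such that $\sqrt f$ has a continuous, square-integrable derivative. Consider the models $U=q(X)+\xi$, where $\xi\sim f$ is independent of $X$, the law of $X$ is arbitrary, and $q$ satisfies Assumption 1(a),(b). Under (1), the worst-case risk of $\hat Q_h$ over these models is at least $(1-o(1))\psi_n$, uniformly in $h$.*

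The proofs are in Appendix C.

### 3.2 An estimator that halves the risk

Given $\rho\le c_\eta$, put
$$\delta=\eta L\rho,\qquad \epsilon=L\rho+3\delta .$$
Partition $[0,1]^d$ into $G=\lceil\sqrt d/(\eta\rho)\rceil^d$ congruent cubes, called cells. We identify each cell with its center and write $z(x)$ for the cell containing $x$. The function $q$ varies by at most $\delta$ on a cell.

The estimator uses two lemmas. The first encloses $q$ in one of a small number of brackets.

**Lemma 1.** *There is a family $\mathcal G$ of maps from cells to $\delta\mathbb Z$, with $\log|\mathcal G|\le C_\eta d\,m(\rho)$, such that all intervals $I_{g,z}=[g(z),g(z)+\epsilon]$ lie in $[-2M,2M]$ and the following holds. For every $q$ satisfying Assumption 1(a),(b), some $g\in\mathcal G$ has $q(x)\in I_{g,z(x)}$ for all $x$.*

The second lemma is the source of the factor $1/2$. Think of $H$ as a distribution function known up to an additive constant. The lemma converts a threshold $t$ into a prediction $c(t)$. If the squared error of this prediction exceeds $\epsilon^2/2$, then any interval containing the quantile supplies a profitable bet against $t$.

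**Lemma 2.** *Let $H:\mathbb R\to\mathbb R$ be continuous, with $H(b)-H(a)\ge p(b-a)$ for $a\le b$. There is a continuous function $c$ with $|c(t)-t|\le\epsilon/2$, and for each closed interval $I$ of length $\epsilon$ a continuous function $v_I$, such that for all $t$:*

- *(i) $(u-c(t))^2-\epsilon^2/2\le v_I(t)\,(H(u)-H(t))$ for all $u\in I$;*
- *(ii) $|v_I(t)|\le2(\mathrm{dist}(t,I)+\epsilon)/p$;*
- *(iii) $v_I(t)\ge0$ if $t\le\min I$, and $v_I(t)\le0$ if $t\ge\max I$.*

Let $\Pi_I(t)$ be the point of $I$ nearest to $t$. For $t=(j+s)\delta$ with $j\in\mathbb Z$ and $s\in[0,1]$, define
$$k_t(u)=(1-s)\mathbf 1\{u\le j\delta\}+s\,\mathbf 1\{u\le(j+1)\delta\}.$$

> **Algorithm 1: Betting on brackets**
>
> Set $n_1=\lfloor n/2\rfloor$ and $\lambda=\min\{\eta p_0^2/162,\ p_0/(76M)\}$.
>
> 1. Among those of the first $n_1$ observations that fall in cell $z$, let $\hat\beta_{z,j}$ be the fraction with $U_i\in(j\delta,(j+1)\delta]$. Set it to $0$ if there are none. Let $H_z$ be continuous, vanish at $0$, and be linear on each $[j\delta,(j+1)\delta]$ with increment $\max\{\hat\beta_{z,j},p\delta\}$.
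> 2. Apply Lemma 2 to $H_z$ to obtain $c_z$ and $v_{z,I}$. With $I=I_{g,z}$, define the stake
> $$w_{g,z}(t)=v_{z,I}(t)+\frac7{p_0}\big(\Pi_I(t)-t\big).$$
> 3. Let $\pi_{n_1+1}$ be uniform on $\mathcal G$. For $i=n_1+1,\dots,n$ and each cell $z$, let $t_i(z)$ be the smallest root in $[-2M,2M]$ of $\sum_g\pi_i(g)w_{g,z}(t)=0$. Then, with $z=z(X_i)$ and $t=t_i(z)$, update
> $$\pi_{i+1}(g)=\pi_i(g)\big[1+\lambda w_{g,z}(t)\,(\tau-k_t(U_i))\big].$$
> 4. For $x$ in cell $z$, return $\hat Q(x)=\frac1{n-n_1}\sum_{i>n_1}c_z(t_i(z))$.

**Theorem 3.** *For $\rho\le c_\eta$, all $d$, all $n\ge2$ and all laws in $\mathcal P$, Algorithm 1 is well defined and satisfies*
$$\mathrm{Risk}(\hat Q)\le\Big(\frac12+C\eta\Big)L^2\rho^2+C_\eta\frac{m(\rho)}n\Big(d+\rho\,(9/\eta)^d\Big).$$

The last term is the cost of learning the shape of the noise in each cell. For $\rho\asymp\rho_n$ it is negligible when $\log n\gg d^2$. The case $\ell=1$ of Theorem 2 shows that this term cannot be dropped. The proofs are in Appendix D.

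### 3.3 Comparison with Gaussian noise

Let $\xi$ be standard normal and independent of $X$, and let $\Phi$ be its distribution function. We consider two classes.

- $\mathcal P^{\rm G}$ consists of the models $U=q(X)+\xi-\Phi^{-1}(\tau)$, with any law of $X$ and with $q$ satisfying Assumption 1(a),(b).
- $\mathcal P^L$ consists of the models $U=\mu(X)+\xi$, with $X$ uniform and $\mu$ an $L$-Lipschitz function. This is the class in the lower bound of Liu, Cai and Li.

**Theorem 4.** *Under (1),*
$$R_n(\mathcal P^{\rm G})\sim\frac{\psi_n}4,\qquad R_n(\mathcal P^L)\sim\frac e{2\pi d}\,L^2n^{-2/(d+2)}.$$

Any lower bound based on $\mathcal P^L$ therefore misses $R_n(\mathcal P)$ by a factor of order at least $d^2$. In terms of sample size, this is a factor $d^{(1+o(1))d}$. The proof is in Appendix E.

## 4 Conclusion

Under its own assumptions, the high-dimensional worst-case risk of the window estimator can be improved by at most a factor of two. For $\log n\ll d^2$ it cannot be improved at all, and for $\log n\gg d^2$ the factor of two is attained.

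Three questions remain open. (i) Our bounds do not meet when $(\log n)/d^2$ has a finite positive limit. (ii) Algorithm 1 uses the constants of Assumption 1 and an exponentially large family of brackets, and we do not give an efficient version. (iii) Our hard feature distributions for $\mathcal P$ are supported on packings, and we do not determine the constant for uniform features with general noise.

## Appendix A. Related Literature

### A.1 Rates and exact constants

The exponent $2/(d+2)$ is due to Stone (1982), and Györfi et al. (2002) treat arbitrary feature distributions. Corresponding rates are known for quantile regression (Chaudhuri, 1991), location-scale models (Zhao and Yang, 2023) and localized conformal prediction (Conrad et al., 2026). These results do not identify the leading constant.

Exact constants are classical for ellipsoids in $L_2$ (Pinsker, 1980) and for Hölder classes in the uniform norm (Korostelev, 1993). In growing dimension, Lu et al. (2024) find Pinsker constants for kernel ellipsoids on the sphere. Bizeul and Klartag (2025) obtain rates, up to universal constants, for Lipschitz regression under log-concave laws with subexponential samples. These works restrict both the feature distribution and the noise. We know of no earlier exact constant for the class $\mathcal P$.

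The value $e/(2\pi d)$ in Theorem 4 is the large-$d$ form of Pinsker's constant for a first-order Sobolev ball. Our addition is that the smaller Lipschitz class has the same constant.

### A.2 Learning at the optimal scale

The closest work concerns sharp scales in learning theory, beginning with Bartlett and Long (1998). Ashlagi et al. (2026) identify the fat-shattering dimension of Lipschitz functions with a packing number. Aiyer et al. (2026) and Alon et al. (2026) construct covers at half the shattering scale for general classes.

Lemma 1 is an elementary Lipschitz version of such a cover. The Gaussian factor $1/4$ is close to a corollary of this line of work, and we include it as a benchmark. The factors $1$ and $1/2$ do not follow from it: the function class is the same in all three cases, and only the noise differs.

### A.3 Techniques

Moment-matching priors follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Lemma 4 is ball growing, as in Awerbuch (1985). The encoding in Lemma 1 follows Kolmogorov and Tikhomirov (1959). Choosing a forecast that cancels the aggregate bet is defensive forecasting (Vovk, Takemura and Shafer, 2005). The multiplicative update is that of Cesa-Bianchi, Mansour and Stoltz (2007).

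## Appendix B. Some Basic Results

Besides Hoeffding's inequality, we use the following standard facts.

- **McShane extension.** An $L$-Lipschitz function from a subset of $\mathbb R^d$ to a closed interval extends to $\mathbb R^d$ with the same constant and values in the same interval. In lower bounds we therefore specify $q$ only on the support of $X$.
- **Caro–Wei inequality.** Every finite graph has an independent set of size at least $\sum_v1/(1+\deg v)$.
- **Sudakov–Fernique inequality.** Let $A,B$ be continuous centered Gaussian processes on a compact set. If $\mathbb E(A_s-A_t)^2\le\mathbb E(B_s-B_t)^2$ for all $s,t$, then $\mathbb E\sup A\le\mathbb E\sup B$.
- **Borell–TIS inequality.** If such a process $A$ has variances at most $\sigma^2$, then $\mathbb P(\sup A>\mathbb E\sup A+y)\le e^{-y^2/(2\sigma^2)}$ for $y\ge0$.
- **Shannon's bound.** If $W\sim\mathcal N(0,s^2I_N/N)$ has mutual information $\mathcal I$ with the data, then every estimator has $\mathbb E\|\hat W-W\|^2\ge s^2e^{-2\mathcal I/N}$.

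We also have $\kappa_d\rho^{-d}\le m(\rho)\le\kappa_d\rho^{-d}(1+\rho)^d$. For the first inequality, average over translates of the cube in a nearly optimal packing. For the second, repeat a separated subset of the cube with period $1+\rho$. Hence, under (1), for each fixed $\theta>0$,
$$\frac{m(\theta\rho_n)}{n(\theta\rho_n)^2}=\theta^{-d}e^{o(d)}. \tag{2}$$

**Lemma 3.** *Let $T\in[-\epsilon,\epsilon]$ be random, with $\mathbb P(T=\epsilon)=\mathbb P(T=-\epsilon)=\omega/2$. Suppose that the conditional law of the data given $T$ is always within total variation $\beta$ of one fixed law. Then every estimator has $\mathbb E(\hat T-T)^2\ge(\omega-4\beta)\epsilon^2$.*

*Proof.* We may clip $\hat T$ to $[-\epsilon,\epsilon]$, so the loss is at most $4\epsilon^2$. Replacing the data by an independent draw from the fixed law changes the risk by at most $4\beta\epsilon^2$. For any constant $c$,
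$$\mathbb E(c-T)^2\ge\tfrac\omega2\big[(c-\epsilon)^2+(c+\epsilon)^2\big]\ge\omega\epsilon^2.\qquad∎$$

## Appendix C. Proofs in Section 3.1

The lower bound needs two auxiliary lemmas, which are proved in Appendix F.

**Lemma 4.** *There is $J=J(\eta)$ such that every finite $\rho$-separated set $S\subset\mathbb R^d$ contains disjoint clusters with three properties. Each cluster has at most $J^d$ points. Different clusters are at distance more than $2\rho$. Together they contain at least $(1+\eta)^{-d}|S|$ points.*

**Lemma 5.** *For each integer $k\ge1$ there are $B=B(k,\eta)\ge1$ and finitely supported probability measures, $\nu_0$ on $[0,B]$ and $\nu_1$ on $\{-1\}\cup[0,B]$, whose first $k$ moments agree and which satisfy $\nu_0(\{0\})\ge1-\eta$ and $\nu_1(\{-1\})\ge1-\eta$.*

### Proof of Theorem 2

Apply Lemma 4 to a $\rho$-separated subset of the cube of size $m(\rho)$. Call the points of the clusters sites, and let $X$ be uniform on them. Their number is $m'\ge(1+\eta)^{-d}m(\rho)$.

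Fix $k\ge1$ with $(1+\eta)^{k/2}\ge J$, and take $B,\nu_0,\nu_1$ from Lemma 5. These depend only on $\eta$. In this proof, $\epsilon=L\rho/(1+\eta)$.

**Step 1: the noise densities.** Fix $r'>r$ with $\gamma:=\min\{\tau,1-\tau\}-pr'>0$. For $|a|,|b|\le3B$ with $a+b\ge0$, define
$$
\begin{aligned}
f_{a,b}={}&p\,\mathbf 1_{[-r',r']}+\frac{(a+b)p}{2\eta}\,\mathbf 1_{[-\eta\epsilon,\eta\epsilon]}\\
&+(\tau-pr'-ap\epsilon)\,\mathbf 1_{[-r'-1,-r')}+(1-\tau-pr'-bp\epsilon)\,\mathbf 1_{(r',r'+1]}.
\end{aligned}
$$
Thus the spike receives mass $ap\epsilon$ from the left tail and $bp\epsilon$ from the right tail. Choose $c_\eta$ so that $3Bp\epsilon\le\gamma/2$ and $\epsilon\le\min\{1,M,r'-r\}$.

Then $f_{a,b}$ is a probability density. Its distribution function equals $\tau+p(t-a\epsilon)$ on $[-r',-\eta\epsilon]$ and $\tau+p(t+b\epsilon)$ on $[\eta\epsilon,r']$. Its $\tau$-quantile is therefore

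- $\epsilon$ if $b=-1$;
- $-\epsilon$ if $a=-1$;
- in $[-\eta\epsilon,\eta\epsilon]$ if $a,b\ge0$.

In each case Assumption 1(b),(c) holds.

**Step 2: two priors with equal moments.** Define affine maps into the $(a,b)$-plane by
$$
\begin{array}{lll}
\ell=1:&\zeta_+(y)=(1,\,1+2y),&\zeta_-(y)=(1+2y,\,1),\\[2pt]
\ell=2:&\zeta_+(y)=(B-y,\,y),&\zeta_-(y)=(y,\,B-y).
\end{array}
$$
Writing $\#$ for the image measure, put
$$\tilde\pi_+=\zeta_+\#\nu_1+\zeta_-\#\nu_0,\qquad \tilde\pi_-=\zeta_-\#\nu_1+\zeta_+\#\nu_0 .$$
By Lemma 5, these measures agree on all polynomials in $(a,b)$ of degree at most $k$.

When $\ell=1$, the two lines meet at $\zeta_+(0)=\zeta_-(0)=(1,1)$. In that case we subtract the common point mass $\nu_0(\{0\})$ at $(1,1)$ from both measures. This preserves the agreement and lowers the total mass from $2$ to at most $1+\eta$.

In both cases, normalize to probability measures $\pi_\pm$. Under $\pi_+$, the quantile lies in $[-\eta\epsilon,\epsilon]$ and equals $\epsilon$ with probability
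$$\omega\ge\frac{1-\eta}{\ell(1+\eta)}.$$
Under $\pi_-$, it lies in $[-\epsilon,\eta\epsilon]$ and equals $-\epsilon$ with the same probability.

Give each cluster an independent fair sign $\sigma$. Given the signs, each site $x$ independently draws $\zeta_x\sim\pi_\sigma$ and uses the density $f_{\zeta_x}$. Quantiles in one cluster differ by at most $(1+\eta)\epsilon=L\rho$. Quantiles in different clusters differ by at most $2L\rho$. So $q$ is $L$-Lipschitz on the sites. Extend it to the cube, and use the density $f_{0,0}(\cdot-q(x))$ off the sites. Every law drawn from this prior belongs to $\mathcal P$.

**Step 3: the information at one site.** Let $\bar f=f_{\zeta_+(0)}$ and $h_\zeta=f_\zeta/\bar f-1$. Norms and inner products in this step are in $L_2(\bar f)$.

On the two tails, $\bar f\ge\gamma/2$ and $|f_\zeta-\bar f|\le C_\eta\epsilon$. On the spike, which has length $2\eta\epsilon$, we have $\bar f\ge p$ and $|f_\zeta-\bar f|\le C_\eta$. When $\ell=2$, the sum $a+b$ is constant, so the densities agree on the spike. They always agree elsewhere. Hence
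$$\|h_\zeta\|^2\le C_\eta\rho^\ell .$$

Replace the sample size by a Poisson variable with mean $dn$. Given the parameters, the data at different sites are independent Poisson processes with intensities $\lambda f_{\zeta_x}$, where $\lambda=dn/m'$. By hypothesis, for $d\ge C_\eta$,
$$\lambda\|h_\zeta\|^2\le C_\eta d(1+\eta)^{-2d}\le(1+\eta)^{-d}=:\iota .$$

Let $P_\zeta$ be the law of the data at one site, and $\bar P$ the law with intensity $\lambda\bar f$. The likelihood ratio $\Lambda_\zeta=dP_\zeta/d\bar P$ is the product of $1+h_\zeta(U_i)$ over the observations. Therefore
$$\mathbb E_{\bar P}\Lambda_\zeta\Lambda_{\zeta'}=\exp(\lambda\langle h_\zeta,h_{\zeta'}\rangle).$$
In particular, $\mathrm{TV}(P_\zeta,\bar P)\le\frac12\sqrt{e^\iota-1}\le\sqrt\iota$.

Let $P_\pm=\int P_\zeta\,d\pi_\pm$ and $D=\pi_+-\pi_-$. By Cauchy–Schwarz,
$$4\,\mathrm{TV}(P_+,P_-)^2\le\mathbb E_{\bar P}\Big(\int\Lambda_\zeta\,dD\Big)^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\iint\langle h_\zeta,h_{\zeta'}\rangle^j\,dD(\zeta)\,dD(\zeta').$$
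Since $h_\zeta$ is affine in $\zeta$, the terms with $j\le k$ vanish. The others sum to at most $4\sum_{j>k}\iota^j/j!\le4\iota^{k+1}$. So $\mathrm{TV}(P_+,P_-)\le\iota^{(k+1)/2}$.

**Step 4: the Bayes risk.** Fix a site $x$, and condition on $\zeta_x$ and on the sign $\sigma$ of its cluster. The data at $x$ have law $P_{\zeta_x}$. The data at the other sites of the cluster are independent with law $P_\sigma$. The other clusters are independent of all this.

Replace $P_{\zeta_x}$ by $\bar P$ and each $P_\sigma$ by $P_+$. The resulting law does not depend on $(\sigma,\zeta_x)$, and the change in total variation is at most
$$\sqrt\iota+J^d\iota^{(k+1)/2}\le2\sqrt\iota .$$
Lemma 3 applies at every site. So the Bayes risk with the Poisson sample size is at least $(\omega-8\sqrt\iota)\epsilon^2$.

The Bayes risk is nonincreasing in the sample size and never exceeds $\epsilon^2$. By Chebyshev's inequality, the Poisson variable is below $n$ with probability at most $4/d$. Thus, for $d\ge C_\eta$,
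$$R_n(\mathcal P)\ge\Big(\omega-8\sqrt\iota-\frac4d\Big)\frac{L^2\rho^2}{(1+\eta)^2}\ge(1-5\eta)\frac{L^2\rho^2}\ell.\qquad∎$$

### Proof of Proposition 1

Condition on all features and on the test point $x$. Let $N$ be the number of observations in the window. For $0<t\le2M$, each of their distribution functions is at least $\tau+p_0t$ at $q(x)+Lh+t$, and at most $\tau-p_0t$ at $q(x)-Lh-t$. If $N\ge1$, Hoeffding's inequality gives
$$\mathbb P\big(|\hat Q_h(x)-q(x)|>Lh+t\big)\le2e^{-2Np_0^2t^2}.$$
For $t>2M$ this probability is zero, by clipping. Integrating,
$$\mathbb E\big(|\hat Q_h(x)-q(x)|-Lh\big)_+^2\le\frac2{p_0^2(N+1)}.$$
This also holds when $N=0$, because $M\le1/p_0$.

Now join two of the $n+1$ points $X_1,\dots,X_n,X$ when their distance is at most $h$. Independent sets of this graph are $h$-separated. Exchangeability and the Caro–Wei inequality give $\mathbb E\frac1{N+1}\le\frac{m(h)}{n+1}$. Minkowski's inequality completes the proof. ∎

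### Proof of Proposition 2

Fix $\theta\in(0,1)$ and an integer $k\ge1$. We distinguish three ranges of $h$.

*Case $h<\theta\rho_n$.* Let $X$ be uniform on a largest $\theta\rho_n$-separated set, and let $q\equiv L\rho_n$ or $q\equiv-L\rho_n$. The estimate at a site depends only on the observations at that site. Under the two hypotheses, the squared Hellinger distance between the laws of those observations is at most
$$\frac n{m(\theta\rho_n)}\,(2L\rho_n)^2\,\|(\sqrt f)'\|_2^2 .$$
This tends to zero by (2). By Lemma 3, one hypothesis has risk at least $(1-o(1))\psi_n$.

*Case $h>2\rho_n$.* Let $X$ be uniform on two points at distance $2\rho_n$, with quantiles $\pm L\rho_n$. Both points receive the same estimate, so the risk is at least $\psi_n$.

*Case $\theta\rho_n\le h\le2\rho_n$.* Let $X$ be uniform on $\{0,h\}^k\times\{0\}^{d-k}$. Put $q=Lh/2$ at vertices of even parity and $q=-Lh/2$ at the others. Each window contains its own vertex and $k$ vertices of the opposite parity. At an even vertex, the residuals in the window therefore have distribution function
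$$\tau+f(0)\Big(t+\frac{k-1}{k+1}\cdot\frac{Lh}2\Big)+o(h)\qquad(|t|\le Lh).$$
Their empirical distribution function differs from it by $O_P(n^{-1/2})=o_P(h)$. So the absolute error is $(\frac k{k+1}+o_P(1))Lh$, and the same holds at odd vertices. The risk is at least $(\theta^2k^2/(k+1)^2-o(1))\psi_n$.

Letting $\theta\uparrow1$ and $k\to\infty$ proves the claim. ∎

### Proof of Theorem 1

Take $h=\theta\rho_n$ in Proposition 1, use (2), and let $\theta\downarrow1$. This gives $\inf_h\sup_{\mathcal P}\mathrm{Risk}(\hat Q_h)\le(1+o(1))\psi_n$.

Since $pr<\min\{\tau,1-\tau\}$, there is a density $f$ as in Proposition 2 with $f\ge p$ on $[-r,r]$. The corresponding models lie in $\mathcal P$, which gives the reverse inequality.

For the minimax lower bound, note that $\rho_n^{1/d}\to e^{-\alpha}$. By (2), for large $d$, Theorem 2 applies with $\ell=2$ and $\rho=(1+\eta)^{-4}\rho_n$. If $\alpha<\infty$, it also applies with $\ell=1$ and $\rho=e^{-\alpha}(1+\eta)^{-4}\rho_n$. Let $\eta\to0$ in both cases.

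Finally, suppose $9/\eta<e^\alpha$, and apply Theorem 3 with $\rho=(1+\eta)\rho_n$. Then $\rho(9/\eta)^d\to0$, so (2) gives
$$\limsup R_n(\mathcal P)/\psi_n\le(\tfrac12+C\eta)(1+\eta)^2.$$
If $\alpha=\infty$, let $\eta\to0$. If $100\le e^\alpha<\infty$, take $1/\eta=\lfloor e^\alpha/10\rfloor$. If $e^\alpha<100$, the stated upper bound follows from the window estimator once $C\ge50$. ∎

## Appendix D. Proofs in Section 3.2

### Proof of Lemma 1

Write $m=m(\rho)$. From $m\ge\rho^{-d}/V_d$ and $V_d\le(2\pi e/d)^{d/2}$ we get
$$G\le\big(2\sqrt d/(\eta\rho)\big)^d\le(9/\eta)^d\,m. \tag{3}$$

Scan the cell centers in decreasing order of $q$. Accept a center if it is at distance at least $\rho$ from all centers accepted earlier. The accepted set $S$ has at most $m$ points. Put $\bar q(s)=\delta\lceil q(s)/\delta\rceil$ and
$$u(z)=\max\{\bar q(s):s\in S,\ \|s-z\|<\rho\}.$$
For every center $z$, some $s\in S$ has $\|s-z\|<\rho$ and $q(s)\ge q(z)$. Hence $q(z)\le u(z)\le q(z)+L\rho+\delta$. It follows that $g=u-L\rho-2\delta$ satisfies $g(z)\le q(x)\le g(z)+\epsilon$ for $x$ in cell $z$.

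Let $\mathcal G$ consist of all $g$ obtained in this way. Their intervals meet $[-M,M]$, so they lie in $[-2M,2M]$ once $\epsilon\le M$.

To count $\mathcal G$, order the cells so that consecutive cells share a face. Along this order, the integer $\lceil q/\delta\rceil$ changes by at most one per step. List $S$ in this order, repeating its last element to reach length $m$. Then $g$ is determined by three items:

- the list of positions, with at most $\binom{G+m}m$ choices;
- the first rounded value, with at most $2M/\delta+2$ choices;
- the successive integer differences, whose absolute values sum to at most $G$, with at most $2^m\binom{G+m}m$ choices.

By (3), $\log\binom{G+m}m\le m\log(e(1+G/m))\le C_\eta dm$. Also $\log(2M/\delta+2)\le C_\eta/\rho\le C_\eta m$. ∎

### Proof of Lemma 2

Fix $t$. For $a\le t\le b$ with $b-a\le\epsilon$, there is a unique law on $\{a,b\}$ under which $H$ has mean $H(t)$. Call these laws admissible.

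We claim that the means $\mu_1,\mu_2$ of two admissible laws, on $\{a_1,b_1\}$ and $\{a_2,b_2\}$, satisfy $\mu_1-\mu_2\le\epsilon$.

- If $a_1\le a_2$, then $\mu_1\le a_1+\epsilon\le\mu_2+\epsilon$.
- If $b_1\le b_2$, then $\mu_1\le b_2\le\mu_2+\epsilon$.
- Otherwise $a_2<a_1\le t\le b_2<b_1$. The masses $s_i=\frac{H(t)-H(a_i)}{H(b_i)-H(a_i)}$ at the right endpoints satisfy $s_1\le s_2$, because $H$ is increasing. The claim follows from $\mu_1\le t+s_1\epsilon$ and $\mu_2\ge t-(1-s_2)\epsilon$.

Let $c(t)$ be the midpoint of the smallest and largest admissible means. The mean is jointly continuous in $(t,\,t-a,\,b-t)$. This includes the points with $a=b$, because the mean lies in $[a,b]$. The pair $(t-a,\,b-t)$ ranges over a fixed compact triangle, so $c$ is continuous. The point mass at $t$ is admissible, so $|c(t)-t|\le\epsilon/2$.

Put $\phi(u)=(u-c(t))^2-\epsilon^2/2$. An admissible law has variance at most $\epsilon^2/4$, and its mean is within $\epsilon/2$ of $c(t)$. Therefore
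$$\mathbb E\phi\le0\quad\text{under every admissible law.} \tag{4}$$

Define $A(u,t)=\phi(u)_+/(H(u)-H(t))$ for $u\ne t$, and $A(t,t)=0$. Since $\phi(u)\le2(u-t)^2$, we have $|A(u,t)|\le2|u-t|/p$. In particular $A$ is jointly continuous. Set
$$v_I(t)=\max\Big\{0,\max_{u\in I}A(u,t)\Big\}+\min\Big\{0,\min_{u\in I}A(u,t)\Big\}.$$
Continuity, (ii) and (iii) follow at once.

For (i), note that $A(u,t)>0$ exactly when $u>c(t)+\epsilon/\sqrt2$, and $A(u,t)<0$ exactly when $u<c(t)-\epsilon/\sqrt2$. So $A(\cdot,t)$ cannot take both signs on $I$. If it vanishes on $I$, then $\phi\le0$ on $I$ and (i) holds.

Suppose $v_I(t)=A(b,t)>0$, with $b\in I$ and $b>t$. For $u\ge t$ in $I$, (i) follows from the maximality of $A(b,t)$ and from $\phi(t)<0$. For $u<t$ in $I$, apply (4) to the law on $\{u,b\}$:
$$(H(b)-H(t))\,\phi(u)+(H(t)-H(u))\,\phi(b)\le0.$$
Dividing by $H(b)-H(t)$ gives (i). The case $v_I(t)<0$ is symmetric. ∎

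### Proof of Theorem 3

**Step 1: the algorithm is well defined.** Every stake is continuous in $t$. By Lemma 2(iii), it is nonnegative at $-2M$ and nonpositive at $2M$. So the root $t_i(z)$ exists whenever $\pi_i$ is a probability vector.

For $t\in[-2M,2M]$ and $D=\mathrm{dist}(t,I_{g,z})$, Lemma 2(ii) gives
$$|w_{g,z}(t)|\le(9D+2\epsilon)/p_0\le38M/p_0 . \tag{5}$$
Each update factor thus lies in $[1/2,3/2]$, and the root equation keeps the total weight equal to one. By induction, every $\pi_i$ is a probability vector. The observations enter only through their cells and grid intervals, so the estimator is measurable.

**Step 2: the target in a cell.** Fix $g^*\in\mathcal G$ that encloses the true $q$. Consider a cell $z$ of positive probability, and write $I=I_{g^*,z}$. Let
$$F_z(t)=\mathbb E[k_t(U)\mid z(X)=z].$$
This is the distribution function of $U$ in the cell, interpolated linearly on $\delta\mathbb Z$.

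Round the infimum of $q$ on the cell down to $\delta\mathbb Z$, and round its supremum up. Both rounded points lie in $I$, whose endpoints are in $\delta\mathbb Z$. At the first $F_z\le\tau$, and at the second $F_z\ge\tau$. So there is $q_z\in I$ with $F_z(q_z)=\tau$ and $|q_z-q(x)|\le2\delta$ throughout the cell.

For $\rho\le c_\eta$, Assumption 1(c) shows that $F_z$ has slope at least $p$ within distance $r/2$ of $q_z$. Consequently, for $t\in[-2M,2M]$, the mean payoff per unit stake
$$S=\tau-F_z(t)=F_z(q_z)-F_z(t)$$
has the sign of $q_z-t$ and satisfies $|S|\ge p_0|q_z-t|$.

**Step 3: the error from the first half of the sample.** Let $\beta_j$ and $\tilde\beta_j$ be the increments of $F_z$ and $H_z$ on the $j$th grid interval. At most $4\epsilon/\delta+2\le6/\eta$ grid intervals meet $[q_z-2\epsilon,q_z+2\epsilon]$. Summing over these, define
$$\Xi_z=\sum_j\big(|\tilde\beta_j-\beta_j|-\eta\beta_j\big)_+ .$$
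Both $F_z$ and $H_z$ are linear on grid intervals. So for $|t-q_z|\le2\epsilon$,
$$|H_z(q_z)-H_z(t)-S|\le\eta|S|+\Xi_z . \tag{6}$$

For $\rho\le c_\eta$, these intervals have $\beta_j\ge p\delta$, and hence $|\tilde\beta_j-\beta_j|\le|\hat\beta_{z,j}-\beta_j|$. Condition on the number $n_z$ of first-half observations in the cell. If $n_z\ge1$, then $\hat\beta_{z,j}$ has mean $\beta_j$ and variance at most $\beta_j/n_z$. The inequality $(y-a)_+\le y^2/(4a)$ bounds the mean of each summand by $1/(4\eta n_z)$. If $n_z=0$, each summand is at most $1$. In both cases its mean is at most $1/(\eta(n_z+1))$.

Since $n_z$ is binomial, $\mathbb E\frac1{n_z+1}\le\frac1{(n_1+1)\mathbb P(z(X)=z)}$. Summing over intervals and cells gives
$$\mathbb E\,\Xi_{z(X)}\le\frac{12G}{\eta^2n}. \tag{7}$$

**Step 4: a large error makes the true bracket gain.** Fix $t\in[-2M,2M]$. Write $e=q_z-c_z(t)$, $v=v_{z,I}(t)$, $w=w_{g^*,z}(t)$ and $D=\mathrm{dist}(t,I)$. Then $D\le|e|+\epsilon/2$ and $|e|\le D+3\epsilon/2$. We claim that
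$$wS\ge e^2-\big(\tfrac12+12\eta\big)\epsilon^2-8\epsilon\,\Xi_z/p . \tag{8}$$
By Step 2, $(w-v)S\ge7D^2$.

If $D\ge\epsilon$, then $vS\ge0$ by Lemma 2(iii), and $|e|\le5D/2$. Hence $wS\ge7D^2\ge e^2$.

If $D<\epsilon$, then $|t-q_z|\le2\epsilon$, $|e|\le5\epsilon/2$ and $|v|\le4\epsilon/p$. Lemma 2(i) with $u=q_z$, together with (6), gives
$$vS+\eta|vS|\ge a:=e^2-\epsilon^2/2-|v|\Xi_z .$$
This implies $vS\ge a-2\eta|a|$. Since $|a|\le6\epsilon^2+|v|\Xi_z$, we obtain (8).

By (5) we also have $|w|\le9(|e|+\epsilon)/p_0$. The choice of $\lambda$ then gives
$$\lambda w^2\le\eta(e^2+\epsilon^2). \tag{9}$$

**Step 5: the total gain is bounded.** Let $w_i$ and $e_i$ be the values of $w$ and $e$ at $z=z(X_i)$ and $t=t_i(z)$. Put $y_i=\tau-k_t(U_i)\in[-1,1]$. The weight of $g^*$ starts at $1/|\mathcal G|$ and never exceeds $1$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log|\mathcal G|\ge\sum_{i>n_1}\log(1+\lambda w_iy_i)\ge\lambda\sum_{i>n_1}(w_iy_i-\lambda w_i^2).$$
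Given the earlier observations and the cell of $X_i$, the mean of $y_i$ is $S$. Taking expectations and using (7), (8) and (9),
$$\frac{1-\eta}{n-n_1}\sum_{i>n_1}\mathbb Ee_i^2\le\Big(\frac12+13\eta\Big)\epsilon^2+\frac{2\log|\mathcal G|}{\lambda n}+\frac{96\,\epsilon G}{p\eta^2n}.$$

The function $z\mapsto c_z(t_i(z))$ depends only on observations before the $i$th. So $X_i$ may be replaced by the test point in $\mathbb Ee_i^2$. By Jensen's inequality, $\mathbb E(\hat Q(X)-q_{z(X)})^2$ is at most the average of the $\mathbb Ee_i^2$. Finally,
$$(\hat Q(X)-q(X))^2\le(1+\eta)(\hat Q(X)-q_{z(X)})^2+(1+1/\eta)\,4\delta^2.$$
Substitute $\epsilon=(1+3\eta)L\rho$ and $\delta=\eta L\rho$, and apply Lemma 1 and (3). ∎

## Appendix E. Proofs in Section 3.3

In both Gaussian classes, the quantile and the mean differ by a known constant. We may therefore treat both as mean regression.

### Proof of Theorem 4 for arbitrary features

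*Lower bound.* Let $\rho=\theta\rho_n$ with $\theta<1$, and let $X$ be uniform on a largest $\rho$-separated set. Give $q$ independent fair values $\pm L\rho/2$ on this set. Changing one sign changes the law of the sample by Kullback–Leibler divergence $nL^2\rho^2/(2m(\rho))$. This tends to zero by (2). Pinsker's inequality and Lemma 3, applied conditionally on the other signs, give Bayes risk at least $(1-o(1))L^2\rho^2/4$. Let $\theta\uparrow1$.

*Upper bound.* Shift the responses so that $U=q(X)+\xi$. Use least squares over the functions $x\mapsto g(z(x))+\epsilon/2$, for $g\in\mathcal G$, clipped to $[-M,M]$. One of these candidates is uniformly within $\epsilon/2$ of $q$.

For a candidate $f$, put $D_f=f-q$. Its excess squared loss on the $i$th observation is $Z_i(f)=D_f(X_i)^2-2\xi_iD_f(X_i)$. Let $\lambda=\eta/(2+2M^2)$. Using $|D_f|\le2M$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\mathbb Ee^{-\lambda Z_i(f)}=\mathbb Ee^{-(\lambda-2\lambda^2)D_f(X_i)^2}\le e^{-\lambda(1-\eta)\|D_f\|^2},$$
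where the norm is that of $L_2(P_X)$. Summing exponential moments over the candidates and applying Jensen's inequality gives
$$\mathbb E\max_f\Big[(1-\eta)\|D_f\|^2-\frac1n\sum_iZ_i(f)\Big]\le\frac{\log|\mathcal G|}{\lambda n}.$$
The least squares estimator therefore satisfies $(1-\eta)\,\mathrm{Risk}\le\epsilon^2/4+C_\eta d\,m(\rho)/n$. Take $\rho=(1+\eta)\rho_n$, use (2), and let $\eta\to0$. ∎

### Proof of Theorem 4 for uniform features

Put $\Omega_n=2\pi V_d^{-1/d}n^{1/(d+2)}$. The claim is that $R_n(\mathcal P^L)\sim L^2/\Omega_n^2$.

Let $\Omega=\theta\Omega_n$ with $\theta$ fixed. Since $\Omega/\sqrt d\to\infty$, the volumes $N_\pm=V_d(\Omega/(2\pi)\pm\sqrt d/2)^d$ satisfy
$$N_\pm\Omega^2/n=\theta^de^{o(d)}. \tag{10}$$

*Upper bound.* Take $\theta<1$. Let $(\varphi_k)_{k\in\mathbb N_0^d}$ be the orthonormal cosine basis of the cube, and let $\mu_k$ be the coefficients of $\mu$. Integration by parts and Bessel's inequality give
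$$\sum_k\pi^2\|k\|^2\mu_k^2\le\int\|\nabla\mu\|^2\le L^2.$$
Comparing volumes in the positive orthant, at most $N_+$ indices have $\pi\|k\|\le\Omega$. Use the estimator
$$\hat\mu=U_1+\sum_{\pi\|k\|\le\Omega}\Big(\frac1{n-1}\sum_{i\ge2}(U_i-U_1)\varphi_k(X_i)\Big)\varphi_k .$$
Given $U_1$, each empirical coefficient is unbiased for the coefficient of $\mu-U_1$. Its expected conditional variance is at most $(2+L^2d)/(n-1)$. By (10), the risk is at most
$$\frac{L^2}{\Omega^2}+\frac{(2+L^2d)N_+}{n-1}=(1+o(1))\frac{L^2}{\Omega^2}.$$
Let $\theta\uparrow1$.

*Lower bound.* Take $\theta=1+\eta$, $L'=L/(1+\eta)$ and $s=L'/\Omega$. The set $\mathcal K=\{k\in\mathbb Z^d:2\pi\|k\|\le\Omega\}$ has $N\ge N_-$ elements. With independent standard normals $W_k$, define
$$\Gamma(x)=\frac s{\sqrt N}\sum_{k\in\mathcal K}W_k\big(\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)\big).$$
The $N$ trigonometric functions in this sum are orthonormal on the cube. The field $\Gamma$ is stationary, with covariance $\frac{s^2}N\sum_k\cos(2\pi k\cdot(x-y))$. Since $\mathcal K$ is invariant under permutations and sign changes of the coordinates,
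$$\mathbb E(\Gamma(x)-\Gamma(y))^2\le\frac{s^2}N\sum_k(2\pi k\cdot(x-y))^2\le\frac{L'^2}d\|x-y\|^2.$$

As the prior we use the $L$-Lipschitz function $\mu(x)=\inf_{y\in\mathbb R^d}\{\Gamma(y)+L\|x-y\|\}$. We first show that it is close to $\Gamma$. Fix $x$, and put $T(t)=\sup_{\|v\|\le t}(\Gamma(x)-\Gamma(x+v))$ and $a=\eta s/L$. Splitting $\mathbb R^d$ into shells of width $a$ gives
$$0\le\Gamma(x)-\mu(x)\le\eta s+\sup_{j\ge1}\big(T(ja)-Lja\big)_+ .$$

Compare with the process $v\mapsto L'\langle W,v\rangle/\sqrt d$, where $W$ is standard normal in $\mathbb R^d$. The Sudakov–Fernique inequality gives $\mathbb ET(t)\le L't$. The variances of the process defining $T(t)$ are at most $\sigma_t^2=\min\{L'^2t^2/d,\ 4s^2\}$. Since $L-L'=\eta L'$, integrating the Borell–TIS inequality gives
$$\mathbb E(T(t)-Lt)_+^2\le2\sigma_t^2\exp\big(-\eta^2L'^2t^2/(2\sigma_t^2)\big).$$
By dominated convergence as $d\to\infty$,
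$$\sum_{j\ge1}\mathbb E(T(ja)-Lja)_+^2\le8s^2\sum_{j\ge1}\exp\big(-\max\{\eta^2d/2,\ \eta^4j^2/32\}\big)=o(s^2).$$
Write $\|f\|_*^2=\mathbb E\int_{[0,1]^d}f^2$. We have shown that $\|\Gamma-\mu\|_*\le(\eta+o(1))s$. In particular, $\|\mu\|_*\le2s$ for large $d$.

The mutual information between $\Gamma$ and the sample is at most the expected Kullback–Leibler divergence from the model $\mu=0$. That divergence is $n\|\mu\|_*^2/2\le2ns^2$, which is $o(N)$ by (10). Shannon's bound gives $\|\hat\mu-\Gamma\|_*\ge(1-o(1))s$ for every estimator. Hence $\|\hat\mu-\mu\|_*\ge(1-\eta-o(1))s$. Since $s=(1+\eta)^{-2}L/\Omega_n$, letting $\eta\to0$ completes the proof. ∎

## Appendix F. Proofs of Auxiliary Lemmas in Appendix C

### Proof of Lemma 4

Choose an integer $j_0$ with $(1+\eta)^{j_0}>4j_0+1=:J$. Pick any remaining point of $S$, and let $S_j$ be the set of remaining points within distance $2j\rho$ of it. Then $|S_0|=1$. Comparing volumes of disjoint balls of radius $\rho/2$ gives $|S_{j_0}|\le J^d$. So some $j<j_0$ has $|S_{j+1}|\le(1+\eta)^d|S_j|$.

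Declare $S_j$ a cluster, delete $S_{j+1}$, and repeat. Each cluster keeps at least a fraction $(1+\eta)^{-d}$ of the points deleted with it. It is at distance more than $2\rho$ from all points that remain. ∎

### Proof of Lemma 5

Lagrange interpolation at $0,T,\dots,kT$ gives, for every polynomial $P$ of degree at most $k$,
$$P(-1)=\sum_{j=0}^kc_jP(jT),\qquad c_j=\prod_{\substack{0\le i\le k\\ i\ne j}}\frac{-1/T-i}{j-i}.$$
Let $\tilde\nu_0$ put mass $(c_j)_+$ at each $jT$. Let $\tilde\nu_1$ put mass $1$ at $-1$ and mass $(-c_j)_+$ at each $jT$. These measures have the same total mass and the same first $k$ moments.

As $T\to\infty$, we have $c_0\to1$ and $c_j\to0$ for $j\ge1$. Take $T$ large, normalize both measures, and put $B=kT$. ∎
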